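\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Bounding the Transformer Peak Induced by Individual Peak Tariffs in Renewable Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the energy community model of Sadoine, De Gr\`eve and Brihaye, the grid is paid through a quadratic tariff on the transformer load and a tariff on the daily peak of each member. We ask how far the second tariff can push the transformer peak above the smallest feasible import peak $P$. Let $T$ be the number of time slots, and $b$ the ratio of the peak tariff to the marginal quadratic tariff at load $P$. Under a flat import price, every social optimum has a peak of at most $HP$, where $H\geqslant1$ solves $H\ln H-H+1=b\ln T$. This holds with generation, storage and local exchanges. The bound is asymptotically attained when $|\ln b|=o(\ln T)$, even by arbitrarily small members. We then consider communities without batteries, in which appliances have contiguous time windows and their owners have no surplus. For these, we determine the worst-case ratio for all $b$ and $T$, up to absolute constants. For fixed $b>0$ it is $\Theta(\ln\ln T)$ at the social optimum and $\Theta(\sqrt{\ln T})$ at the equilibrium of continuous proportional billing, whereas both are $\Theta(\ln T/\ln\ln T)$ for arbitrary windows. The upper bounds extend to time-of-use prices with an explicit additive term.
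\end{abstract}

\section{Introduction}
Electric vehicles and heat pumps make a growing share of residential demand schedulable, and network tariffs are expected to steer this demand away from congested hours. One common instrument charges each end-user for her own highest consumption. The transformer of a feeder, however, is sized for the peak of the aggregate load, and a user who lowers her own peak may well move energy towards that aggregate peak.

Renewable Energy Communities (RECs) can be exposed to both signals. Sadoine, De Gr\`eve and Brihaye \cite{SDB} add an individual peak tariff to a quadratic tariff on the transformer load, and study the resulting scheduling games in two market designs. They prove that, under daily proportional billings, the minimizers of the total bill are equilibria, and they observe low peak-to-average ratios in a case study. They do not examine how the two grid tariffs interact. Our question is the following: \emph{when the transformer load is already priced, how much can the individual peak tariff raise the transformer peak?}

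The peak-to-average ratio has served to evaluate scheduling games since Mohsenian-Rad \textit{et al.} \cite{MR}. With a quadratic tariff alone, minimizing the cost also minimizes the peak, by Fujishige's theorem on lexicographically optimal bases \cite{Fu}. Jacquot \textit{et al.} \cite{JBGO} bound the price of anarchy of hourly billing, in terms of cost. It is well understood that individual peak charges may miss the system peak. This motivates the coincident peak games of Chen, Sethuraman and Xu \cite{CSX}, and Shah and Marden \cite{SM} compare equilibrium peaks under several peak pricing rules. The closest worst-case results concern selfish assignment of \emph{indivisible} jobs to $m$ machines with restricted assignment. Awerbuch \textit{et al.} \cite{AART} and Gairing \textit{et al.} \cite{GLMM} show that the makespan of a pure equilibrium can exceed the optimum by a factor $\Theta(\ln m/\ln\ln m)$, and \cite{AART} gives the dependence on the size of the largest job. That loss is due to large selfish jobs. The loss studied here occurs with divisible loads, negligible members and full cooperation. We know of no earlier worst-case bound for the combination of the two tariffs.

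This paper makes three contributions.
\begin{enumerate}
\item We bound the whole load duration curve by a Poisson-type tail, in the full model of \cite{SDB}. The bound covers social optima, and the Nash or variational equilibria of continuous proportional billing (Theorem \ref{t:upper}).
\item We show that the resulting bound on the peak of a social optimum is asymptotically exact, including the leading constant of the excess, whenever the tariff ratio $b$ satisfies $|\ln b|=o(\ln T)$ (Theorem \ref{t:lower}).
\item For contiguous windows, no batteries and appliance owners without surplus, we find the order of the worst-case peak under a flat import price, for every peak tariff and every horizon (Theorem \ref{t:cont}). For a fixed positive peak tariff it remains unbounded at the social optimum, but grows only as $\ln\ln T$, against $\sqrt{\ln T}$ under continuous billing.
\end{enumerate}

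Section \ref{s:frame} recalls the community model, and Section \ref{s:prob} defines the schedules and the parameters under study. Section \ref{s:ana} states and proves the results, except for one upper bound which is proved in Appendix \ref{app}. We discuss the results in Section \ref{s:disc} and conclude in Section \ref{s:concl}.

\section{Community Framework}\label{s:frame}
We use the model of \cite{SDB}, with a finite set $\mathcal N$ of members and time slots $\mathcal T=\{1,\dots,T\}$ of duration $\Delta t$, where $T\geqslant2$. We write $y^+=\max(0,y)$, $v(S)=\sum_{t\in S}v^t$, and $e_t$ for the unit vector of slot $t$.

\subsection{Member Profile}
Member $i$ has a base load $d_i\geqslant0$, a generation $g_i\geqslant0$ and a set $A_i$ of appliances. Appliance $a$ has a window $I_a\subseteq\mathcal T$, an energy need $E_a$ and a limit $M_a$ on its energy per slot. Its schedule $x_a$ vanishes outside $I_a$ and satisfies
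\[
x_a(I_a)=E_a,\qquad 0\leqslant x_a^t\leqslant M_a .
\]
We say that $a$ \emph{runs} at $t\in I_a$ if $x_a^t>0$, and is \emph{saturated} there if $x_a^t=M_a$. A member may also own a lossless battery with charging power $s_i^t$. Its power and its state of charge are confined to intervals, and its final state equals its given initial state. The net load is
\[
l_i^t=d_i^t-g_i^t+\sum_{a\in A_i}x_a^t+s_i^t\Delta t,\qquad -g_i^t\leqslant l_i^t\leqslant l_i^{\max}.
\]
The polytope $X_i$ of feasible net loads is assumed nonempty. The transformer load is $L^t=\sum_i l_i^t$.

\subsection{Tariffs}
The grid costs are $\alpha\sum_t(L^t)^2$ for the upstream network and $\beta\max_t(l_i^t)^+/\Delta t$ for each member, with $\alpha>0$ and $\beta\geqslant0$. Retail energy is bought at $\lambda_{imp}^t$ and sold at $\lambda_{exp}^t<\lambda_{imp}^t$. Design D1 has no other exchange. In design D2, members may also trade their surplus in a balanced pool, buying at $\lambda_{iloc}^t$ and selling at $\lambda_{eloc}^t<\lambda_{iloc}^t$.

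Put $\bar\sigma^t=\lambda_{imp}^t-\lambda_{exp}^t$. Let $\sigma^t=\bar\sigma^t$ in D1 and $\sigma^t=\min\{\bar\sigma^t,\lambda_{iloc}^t-\lambda_{eloc}^t\}$ in D2. The largest possible pool volume in slot $t$ is $\sum_i(l_i^t)^+-(L^t)^+$. For given net loads, the least commodity cost in this slot is therefore
\[
C^t(l)=\lambda_{exp}^tL^t+\sigma^t\sum_i(l_i^t)^++(\bar\sigma^t-\sigma^t)(L^t)^+ .
\]

\section{Day-Ahead Schedules and Transformer Peak}\label{s:prob}
\subsection{Centralized and Noncooperative Outcomes}
Under the billings [Net] and [VCG] of \cite{SDB}, each member pays a fixed positive share of the total bill. The social optima are then exactly the Nash equilibria of D1, and they are generalized Nash equilibria of D2. Under continuous proportional billing [CP], member $i$ pays her own commodity and peak costs, plus $\alpha\sum_tl_i^tL^t$. The Nash equilibria of D1 and the variational equilibria of D2 are then the minimizers of the total bill minus $\frac\alpha2\sum_t\sum_{i\neq j}l_i^tl_j^t$ \cite[Theorems 3 and 6]{SDB}. In all these cases the net loads minimize, over $\prod_iX_i$, the convex function
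\begin{equation}\label{phi}
\Phi(l)=\sum_tC^t(l)+\frac{\beta}{\Delta t}\sum_i\max_t(l_i^t)^++\frac\kappa2\sum_t\Big[(L^t)^2+\chi\sum_i(l_i^t)^2\Big],
\end{equation}
where
\[
(\kappa,\chi)=(2\alpha,0)\ \text{ for social optima},\qquad(\kappa,\chi)=(\alpha,1)\ \text{ for [CP]}.
\]
We call any minimizer an \emph{outcome}. The other generalized equilibria of D2 are not considered. For given $\chi$, all outcomes have the same $L$, by strict convexity of $\sum_t(L^t)^2$.

\subsection{Benchmark and Parameters}
Our benchmark is the smallest feasible import peak
\[
P=\min_{z\in\prod_iX_i}\ \max_t\sum_i(z_i^t)^+,
\]
which we assume positive. Without generation, it is the smallest feasible transformer peak. We fix a minimizer $z$, called the \emph{reference schedule}, and set
\begin{equation}\label{par}
B=\frac{\beta}{\kappa\Delta t},\quad b=\frac BP,\quad q=\frac{\max_{i,t}z_i^t}{P},\quad D=\frac{\max_t\lambda_{imp}^t-\min_t\lambda_{imp}^t}{\kappa}.
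\end{equation}
The number $b$ compares the two grid tariffs, and $q\in(0,1]$ is the relative size of the largest member. The import price is \emph{flat} if $D=0$. We choose the unit of energy freely in the proofs, which leaves $b$ and $q$ unchanged.

\section{Worst-Case Analysis}\label{s:ana}
We treat arbitrary windows first, and contiguous windows afterwards.

\subsection{Arbitrary Windows}
For $h\geqslant1$, let $\psi(h)=h\ln h-h+1=\int_1^h\ln y\,dy$. For $\gamma\geqslant0$, define $H_T(\gamma)\geqslant1$ by $\psi(H_T(\gamma))=\gamma\ln T$.

\begin{thm}\label{t:upper}
Consider any community in design D1 or D2, and let $\gamma=b+\chi q$. Every outcome satisfies $\max_tL^t\leqslant D+H_T(\gamma)P$. Moreover, if $\gamma>0$, then for all $h\geqslant1$
\begin{equation}\label{tail}
\big|\{t:L^t\geqslant D+hP\}\big|\leqslant T\,e^{-\psi(h)/\gamma}.
\end{equation}
\end{thm}

\begin{thm}\label{t:lower}
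Let $\chi\in\{0,1\}$, and let $b=b_T>0$ satisfy $|\ln b|=o(\ln T)$ as $T\to\infty$. There are communities with parameter $b$, a flat import price, no generation, no storage and arbitrarily small $q$, such that
\begin{enumerate}
\item the constant transformer load $P$ is feasible,
\item every outcome has $\max_tL^t\geqslant P+(1-o(1))(H_T(b)-1)P$.
\end{enumerate}
\end{thm}

At a social optimum, the factor $e^{-\psi(h)/b}$ in \eqref{tail} is the Chernoff bound for $B$ times a Poisson variable of mean $P/B$. In the worst case, the peak tariff thus acts on the transformer as if energy were placed at random in lumps of size $B=\beta/(2\alpha\Delta t)$, however small the members are.

\subsubsection{Optimality Conditions}
The proofs rest on three elementary lemmas.

\begin{lemma}[Exchanges]\label{l:exch}
For $v,w\in X_i$, one can write $w-v=\sum_jc_j(e_{t_j}-e_{s_j})$ with $c_j>0$, $v^{s_j}>w^{s_j}$ and $v^{t_j}<w^{t_j}$, in such a way that $v+c_j(e_{t_j}-e_{s_j})$ and $w-c_j(e_{t_j}-e_{s_j})$ belong to $X_i$ for every $j$.
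\end{lemma}
\begin{proof}
The schedules of a member are the feasible flows of a network. A grid node sends $l_i^t$ to a node for slot $t$. This node sends $x_a^t$ to a node for appliance $a$, and $s_i^t\Delta t$ to the $t$-th node of a path which carries the state of charge. Node balances are prescribed, and each arc flow is confined to an interval.

The difference of two feasible flows is a circulation. It is therefore a sum of flows along simple cycles, each of which agrees in sign with the difference on all its arcs \cite[Section 3.5]{AMO}. Each cycle can be added to the first flow, or subtracted from the second, without losing feasibility. A cycle through the grid node changes the net load by a multiple of some $e_t-e_s$. The other cycles leave it unchanged.
\end{proof}

\begin{lemma}[Marginal prices]\label{l:price}
For every outcome $l$, there are vectors
\begin{equation}\label{m}
m_i^t=u^t+\chi l_i^t+\mu_i^t-\zeta_i^t
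\end{equation}
such that $l_i$ minimizes $\langle m_i,\cdot\rangle$ over $X_i$, and the following properties hold.
\begin{itemize}
\item[\textbf{P1)}] $u^t\leqslant L^t$, and $u^t\geqslant L^t-D$ whenever $L^t>0$.
\item[\textbf{P2)}] $\mu_i\geqslant0$, $\sum_t\mu_i^t\leqslant B$, and $\mu_i^t>0$ only if $l_i^t=\max_s(l_i^s)^+$.
\item[\textbf{P3)}] $\zeta_i\geqslant0$, and $\zeta_i^t=0$ if $l_i^t>0$. If $X_i\subseteq\mathbb R_+^T$, then $\zeta_i=0$.
\end{itemize}
\end{lemma}
\begin{proof}
In the costs $C^t$, replace $(l_i^t)^+$ by $l_i^t$ for the members with $X_i\subseteq\mathbb R_+^T$. Since $\Phi$ is finite and convex, it has a subgradient at $l$ which, as a linear form, is minimized over $\prod_iX_i$ at $l$. Its component $(i,t)$ is
\[
\lambda_{exp}^t+\sigma^t\xi_i^t+(\bar\sigma^t-\sigma^t)\xi^t+\kappa(L^t+\chi l_i^t+\mu_i^t).
\]
Here $\mu_i$ satisfies \textbf{P2}, and $\xi_i^t,\xi^t\in[0,1]$ are subgradients of $y\mapsto y^+$ at $l_i^t$ and $L^t$, with $\xi_i^t=1$ for the members just mentioned. The sum $\sum_tl_i^t$ is constant on $X_i$, so we may subtract $\bar\lambda=\max_t\lambda_{imp}^t$ from all components. Dividing by $\kappa$ gives \eqref{m}, with $\zeta_i^t=\sigma^t(1-\xi_i^t)/\kappa$ and
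\[
u^t=L^t-\big[\bar\lambda-\lambda_{imp}^t+(\bar\sigma^t-\sigma^t)(1-\xi^t)\big]/\kappa.\qedhere
\]
\end{proof}

\begin{lemma}[Certificate]\label{l:cert}
Assume a flat import price, no generation and no storage. Given a feasible schedule, choose for each member a nonempty set $S_i$ of slots at which $l_i$ is maximal, called her \emph{home}, and put
\[
m_i=L+\chi l_i+\frac{B}{|S_i|}\mathbf 1_{S_i}.
\]
Suppose that each $a\in A_i$ has a threshold $\nu_a$ such that $m_i^t\leqslant\nu_a$ where $a$ runs, and $m_i^t\geqslant\nu_a$ at the slots of $I_a$ where $a$ is unsaturated. Then the schedule is an outcome.
\end{lemma}
\begin{proof}
The commodity cost is constant on the feasible set, and $(\kappa m_i)_i$ is a subgradient of the remaining terms of $\Phi$. The threshold condition says that each $x_a$ minimizes $\langle m_i,\cdot\rangle$.
\end{proof}

In all constructions below, the connection limits $l_i^{\max}$ are taken too large to bind.

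\subsubsection{Proof of Theorem \ref{t:upper}}
Let $P=1$ and $\theta\geqslant0$. Apply Lemma \ref{l:exch} with $v=l_i$ and $w=z_i$. Lemma \ref{l:price} gives $m_i^{t_j}\geqslant m_i^{s_j}$ for each $j$, hence
\begin{equation}\label{expvi}
\sum_t(z_i^t-l_i^t)\,e^{\theta m_i^t}\geqslant0 .
\end{equation}
Fix $i$ and $t$, drop these indices and write $r=m-u$. We claim that
\begin{equation}\label{point}
(z^+-l)\,e^{\theta r}\leqslant z^+e^{\theta\gamma}-l .
\end{equation}
If $l<0$ then $r\leqslant0$, and if $l>z^+$ then $r\geqslant0$. In both cases the left side is at most $z^+-l$. If $0\leqslant l\leqslant z^+$, then $r\leqslant b+\chi q=\gamma$, and \eqref{point} follows as well.

We insert \eqref{point} in \eqref{expvi} and sum over the members. Since $\sum_i(z_i^t)^+\leqslant1$ and $u^t\leqslant L^t$, we obtain
\begin{equation}\label{sizebias}
\sum_tu^te^{\theta u^t}\leqslant e^{\theta\gamma}\sum_te^{\theta u^t}.
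\end{equation}
The same inequality arises for bounded size-bias couplings \cite{GG,AB}, and we integrate it as is done there. Let $\gamma>0$ and $\Lambda(\theta)=\ln(T^{-1}\sum_te^{\theta u^t})$. Then $\Lambda(0)=0$ and $\Lambda'(\theta)\leqslant e^{\theta\gamma}$, so $\Lambda(\theta)\leqslant(e^{\theta\gamma}-1)/\gamma$. Markov's inequality with $\theta=(\ln h)/\gamma$ shows that at most $Te^{-\psi(h)/\gamma}$ slots have $u^t\geqslant h$. With \textbf{P1}, this proves \eqref{tail}. The right side of \eqref{tail} is less than $1$ for $h>H_T(\gamma)$, which bounds the peak. If $\gamma=0$, we let $\theta\to\infty$ in \eqref{sizebias} and get $\max_tu^t\leqslant1$. \qed

\subsubsection{Proof of Theorem \ref{t:lower}}
We use a layered instance, in the spirit of \cite{AART,GLMM}. Fix $\eta\in(0,\frac12]$ and an integer $K\geqslant1$. Put $\varepsilon=\frac12\min\{b,1\}$ and $y_k=1+\varepsilon+(k-1)b$ for $1\leqslant k\leqslant K$. Starting from $F_{K+1}=0$ and $n_K=\lceil1/(\eta\varepsilon)\rceil$, define downwards
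\[
F_k=F_{k+1}+n_k(y_k-1)\quad(1\leqslant k\leqslant K),\qquad n_k=\Big\lceil\frac{F_{k+1}}{1-\eta}\Big\rceil\quad(1\leqslant k<K),
\]
and $n_0=\lceil F_1/\varepsilon\rceil$. Let $f_k=1-F_{k+1}/n_k$ and $y_0=f_0$. Then $f_k\geqslant\eta$ and $n_k\geqslant1/\eta$ for all $k$. Also $f_0\geqslant1-\varepsilon$, so $y_{k+1}-y_k\leqslant b$ for $0\leqslant k<K$.

Layer $k$ consists of $n_k$ slots. Each of them is the home of one member, who has base load $f_k$ there. If $k<K$, she also owns an appliance with energy $1-f_k$ and limit $1$, whose window is her home together with layer $k+1$. Running every appliance at home gives the constant load $1$, so $P=1$.

Now spread every appliance evenly over the next layer. Each slot of layer $k\geqslant1$ then carries $f_k+F_k/n_k=y_k$, and each slot of layer $0$ carries $y_0$. A member of layer $k<K$ has her peak at home, because $(1-f_k)/n_{k+1}\leqslant\eta\leqslant f_k$. Furthermore,
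\[
y_{k+1}+\chi\frac{1-f_k}{n_{k+1}}\ \leqslant\ y_k+\chi f_k+b .
\]
Lemma \ref{l:cert} applies, with the left side as threshold. This schedule is thus an outcome, with peak $y_K$. The verification remains valid if each member is split into any number of equal smaller members, which makes $q$ arbitrarily small.

We next count the slots. For $1\leqslant k<K$, Bernoulli's inequality gives
\[
F_k+1\leqslant(F_{k+1}+1)\Big(1+\frac{y_k-1}{1-\eta}\Big)\leqslant(F_{k+1}+1)\,y_k^{1/(1-\eta)}.
\]
We also have $\sum_{1\leqslant k<K}\ln y_k\leqslant\psi(y_K)/b$, $F_K+1\leqslant2y_K/(\eta\varepsilon)$ and $\varepsilon\sum_{k\geqslant1}n_k\leqslant F_1$. Therefore
\begin{equation}\label{size}
\sum_{k=0}^Kn_k\leqslant\frac{2(F_1+1)}\varepsilon\leqslant\frac{4y_K}{\eta\varepsilon^2}\exp\Big(\frac{\psi(y_K)}{(1-\eta)b}\Big).
\end{equation}

Let $H=H_T(b)$. The hypothesis on $b$ gives $1/\varepsilon=T^{o(1)}$ and $H\leqslant e^2+b\ln T=T^{o(1)}$. It also gives $b=o(H-1)$, since $\psi(1+cb)\leqslant cb\ln(1+cb)=o(b\ln T)$ for every fixed $c>0$. For large $T$, take the largest $K$ such that $y_K\leqslant1+(1-\eta)^2(H-1)$. By convexity, $\psi(y_K)\leqslant(1-\eta)^2b\ln T$, so \eqref{size} is at most $T^{1-\eta+o(1)}\leqslant T$. We fill the unused slots with a base load $1$, shared among small members. The peak is at least $1+(1-\eta)^2(H-1)-b$. As $\eta$ is arbitrary, the theorem follows. \qed

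\subsection{Contiguous Windows}
The windows used above are not intervals, whereas many appliances are available from an arrival time to a deadline.

\begin{defi}
A community is \emph{contiguous} if it has no battery, every window is an interval, and every member who owns an appliance has $g_i^t\leqslant d_i^t$ for all $t$. The other members may have any generation.
\end{defi}

\begin{thm}\label{t:cont}
For $T\geqslant2$, $b\geqslant0$ and $\chi\in\{0,1\}$, let
\[
G=\chi\sqrt{\ln T}+\ln\big(2+\min\{b\ln T,\,T\}\big).
\]
There are absolute constants $c,C>0$ such that:
\begin{enumerate}
\item Every outcome of a contiguous community, in design D1 or D2, satisfies $\max_tL^t\leqslant D+CGP$.
\item For all $T$, $b$ and $\chi$, some contiguous community with a flat import price and no generation has $\max_tL^t\geqslant cGP$ at every outcome.
\end{enumerate}
\end{thm}

Item 1 allows any number of appliances per member, with arbitrary power and connection limits. Its proof, in Appendix \ref{app}, compares the numbers of slots above two nearby load levels. We prove item 2 here.

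Without generation the peak is at least $P$. It thus suffices to attain each of the two terms of $G$ separately, up to a constant factor, when that term is large. In each construction we exhibit a feasible schedule with peak at most a constant $P_0$. We then fill the remaining slots, of which there is at least one, with base load $P_0$. This ensures $P=P_0$ and $B=P_0b$.

\subsubsection{A Staircase}
Take consecutive intervals $S_1,\dots,S_J$ with $|S_k|=2^{J-k}$, where $2^J\leqslant T$, and integers $\varphi(k)\geqslant k$. Member $k$ has base load $2$ on her home $S_k$. Her appliance has limit $1$ and window $S_k\cup\dots\cup S_{\min\{\varphi(k),J\}}$. Its energy is the number of slots of this window outside $S_k$, which is less than $|S_k|$. Running all appliances at home shows that we may take $P_0=3$.

Consider the schedule in which each appliance is off at home and saturated elsewhere. The load on $S_j$ is $2+N_j$, where $N_j=|\{k<j:\varphi(k)\geqslant j\}|$. By Lemma \ref{l:cert}, this schedule is an outcome if
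\begin{equation}\label{stair}
N_j-N_k\leqslant\chi+3b/|S_k|\qquad\text{for }k<j\leqslant\min\{\varphi(k),J\}.
\end{equation}

For $\chi=1$, let $\varphi(k)$ be the $k$-th positive integer that is not a square. Then $N_j=\lfloor\sqrt{j-1}\rfloor$. Let $r\geqslant1$ be the number of positive squares below $\varphi(k)$. We have $\varphi(k)=k+r>r^2$, hence $k-1\geqslant(r-1)^2$. Thus $N_j\leqslant r\leqslant N_k+1$ in \eqref{stair}, which holds for every $b$. With $J=\lfloor\log_2T\rfloor$, the peak $2+\lfloor\sqrt{J-1}\rfloor$ has order $\sqrt{\ln T}$.

For either value of $\chi$, when $\min\{b,T\}\geqslant4$, we may instead take $J=\lfloor\log_4\min\{b,T\}\rfloor$ and $\varphi(k)=J$. Then $N_j=j-1$, condition \eqref{stair} holds because $b\geqslant4^J$, and the peak is $J+1$. This has the order of the second term of $G$ if $b>\ln T$. If $b\leqslant\ln T$ and $\chi=1$, the second term is $O(\sqrt{\ln T})$ and is already covered.

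\subsubsection{Repeated Small Steps}
It remains to treat $\chi=0$ and $b\leqslant\ln T$, with $b\ln T$ large. Put
\[
h=\tfrac18\log_2(b\ln T),\qquad\delta=\min\{1,b2^{-h}\}.
\]
A member whose peak is attained on many slots gains little per slot from the peak tariff, which is what limits the staircase. We therefore alternate between wide plateaus and isolated spikes. The load drops by $\delta$ next to the spikes, where windows are short.

We build the community and its schedule in stages, at levels $y=h,h-\delta,h-2\delta,\dots$ At the start of the stage of level $y$, the existing slots form an interval $W_0$. Each slot is either \emph{closed}, with a final load at least $y$, or \emph{open}, with a current load at most $y$. The final load of the open slots will be exactly $y$. Initially there is one open slot, with load $0$. All appliances have limit $1$, and their energies are those of the schedule that we describe.

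Suppose $y\geqslant3$ and let $k=\lfloor y\rfloor-2$. For $j=1,\dots,k$, form $W_j$ by appending to $W_{j-1}$ a \emph{ring} made of $|W_{j-1}|$ cells of $2^j$ consecutive slots. The first slot of each cell is its \emph{spike}. We add the following loads.
\begin{itemize}
\item For each cell of ring $j$ and each $r=1,\dots,j$, a new \emph{short} member owns an appliance whose window is the first $2^r$ slots of the cell. It is saturated on the first half of this window and off on the second half. The second half is her home, where she has base load $1$.
\item For each $j$, a new \emph{long} member owns an appliance with window $W_j$. Her home is the set of spikes of ring $j$, where she has base load $y-k\in[2,3)$. The appliance is off at home and saturated on the rest of $W_j\setminus W_0$. It is off on the closed slots of $W_0$. On an open slot of $W_0$ whose load at the start of the stage is $y-f$, it consumes $\min\{1,f/k\}$.
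\item An inflexible member completes each open slot of $W_0$ to the load $y$. This takes a base load of at most $y-k<3$.
\end{itemize}
A spike of ring $j$ now carries $j+(k-j)+(y-k)=y$. We close the spikes and all of $W_0$. Any other slot of ring $j$ carries at most $j+(k-j+1)\leqslant y-1\leqslant y-\delta$, and is open for the next stage. When $y<3$, we complete the open slots to $y$ by an inflexible base load, and stop.

We check Lemma \ref{l:cert}, with threshold $y$ for the appliances created at level $y$. Each member has her peak at home, where her appliance is off. The appliances of this stage run only on slots of final load $y$ or $y-\delta$. A long appliance is unsaturated only on $W_0$ and on spikes, where the load is at least $y$. A short appliance is unsaturated only at home, where $m_i^t=y-\delta+B/2^{r-1}\geqslant y$, since $B\geqslant b$ and $r\leqslant h$. The schedule is therefore an outcome, with peak $h$.

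To obtain a low peak, run each short appliance at home, and run the long appliance $j$ of each stage inside ring $j$. The latter is possible because that appliance was off on $|W_{j-1}|$ spikes, so its energy is at most $|W_j|-|W_{j-1}|$. Each slot then receives at most $1$ from short appliances, $1$ from long appliances and $4$ from base loads. We may take $P_0=6$.

Each stage multiplies the number of slots by $\prod_{j\leqslant k}(1+2^j)\leqslant2^{h^2}$, and there are at most $h/\delta$ stages with $y\geqslant3$. Since $h^32^h\leqslant2^{4h}=\sqrt{b\ln T}$ and $1/\ln T\leqslant b\leqslant\ln T$, we have
\[
h^3/\delta=\max\{h^3,\ h^32^h/b\}\leqslant\ln T .
\]
The construction thus uses at most $2^{\ln T}<T$ slots. Its peak is $hP/6$, of order $P\ln(b\ln T)$. This proves item 2. \qed

\begin{rem}
The restriction on the generation of appliance owners is needed in Theorem \ref{t:cont}. In the construction for Theorem \ref{t:lower}, extend every window to the whole day. On each added slot, give the owner a generation $1$ and let her appliance be saturated, increasing its energy accordingly. Net loads and $P$ are unchanged. Choosing the subgradient $0$ for $(l_i^t)^+$ on the added slots lowers $m_i^t$ to $L^t-\sigma^t/\kappa$. If $\sigma^t\geqslant\kappa y_K$ for all $t$, this lies below the threshold, so the schedule is still an outcome.
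\end{rem}

\section{Results and discussion}\label{s:disc}
\subsection{Comparison of the Regimes}
Table \ref{tab} collects the rates for a fixed $b>0$. Without the peak tariff, the worst-case ratio at the social optimum is $1$ by Theorem \ref{t:upper}. The growth in the first column is thus entirely due to this tariff. With arbitrary windows, cooperation does not improve the order of the worst case. In contiguous communities it does.

\begin{table}[ht]
\centering
\caption{Worst-case value of $\max_tL^t/P$ for a flat import price, fixed $b>0$ and $T\to\infty$}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & Social optimum & [CP] equilibrium\\ \hline
All communities & $(1+o(1))\,b\ln T/\ln\ln T$ & $\Theta(\ln T/\ln\ln T)$\\
Contiguous communities & $\Theta(\ln\ln T)$ & $\Theta(\sqrt{\ln T})$\\ \hline
\end{tabular}
\end{table}

For small tariffs, with $b\ln T\to0$ and $|\ln b|=o(\ln T)$, Theorems \ref{t:upper} and \ref{t:lower} give a worst-case excess over $P$, at the social optimum and for a flat import price, equivalent to
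\[
P\sqrt{2b\ln T}=\sqrt{\frac{\beta P\ln T}{\alpha\Delta t}} .
\]
In this range the excess grows as the square root of the peak tariff.

\subsection{Calibration of the Tariffs}
By Theorem \ref{t:upper}, the peak of every social optimum is at most $D+hP$, for a given $h>1$, as soon as
\[
\frac{\beta}{\Delta t}\leqslant\frac{2\alpha P\,\psi(h)}{\ln T}.
\]
By Theorem \ref{t:lower}, the factor $2$ cannot be increased for fixed $h$ and large $T$.

Our matching lower bounds concern long horizons, and the constants in Theorem \ref{t:cont} are far too large for numerical use. The effect nevertheless exists for $T=24$. Let $P=1$, with a flat import price and a base load $1$ in slot $1$. For each $t>1$, let one member own an appliance of energy $1$, limit $1$ and window $\{1,t\}$. If $b\leqslant T/2$, Lemma \ref{l:cert} shows that moving $b/T$ from each of these slots to slot $1$ is socially optimal. In general units, the peak is $P+(1-1/T)B$.

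The grid tariffs of the case study in \cite{SDB} give $B\approx50$ kWh at the social optimum, with hourly slots. For $P=100$ kWh and a flat import price, the worst-case ratio then lies between $1.48$, by this example, and $H_{24}(b)<3.3$. These figures describe the worst case and are not a prediction for the households studied in \cite{SDB}.

\section{Conclusion}\label{s:concl}
An individual peak tariff can raise the transformer peak of a community by an unbounded factor, even when the transformer load is priced and the members minimize their total bill. For a flat import price, we found the asymptotic worst case at the social optimum when $|\ln b|=o(\ln T)$. For contiguous communities, we found its order for all $b$ and $T$, both at the social optimum and under continuous billing.

We have not determined the leading constants for contiguous communities, nor the effect of adding batteries to them. The exact worst case for a horizon of $24$ or $96$ slots would be the most useful next step for tariff design.

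\appendix
\section{Upper Bound for Contiguous Communities}\label{app}
We prove item 1 of Theorem \ref{t:cont}. We first show that the loads have an exponential tail when every member flattens her own profile. We then transfer this estimate to the highest slots of an outcome, inside suitable intervals. Finally, we bound the total length of these intervals.

\subsection{Preliminaries}
Let $P=1$, fix an outcome and take $u$ from Lemma \ref{l:price}. We rename $(d_i-g_i)^+$ as $d_i$. For members without appliances, we also replace the fixed profile $l_i=z_i$ by its positive part. Then
\[
l_i=d_i+\sum_{a\in A_i}x_a,\qquad z_i=d_i+\sum_{a\in A_i}\bar x_a,\qquad\sum_il_i^t\geqslant u^t,\qquad\sum_iz_i^t\leqslant1,
\]
where $\bar x_a$ denotes the reference schedule of $a$. All loads are extended by zero to $\mathbb Z$. The claims made below about a single member are trivial if she has no appliance.

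An appliance owner has $\zeta_i=0$. We add to $m_i$ the linear programming multipliers $\omega_i\geqslant0$ of her constraints $l_i^t\leqslant l_i^{\max}$, so that
\[
m_i=u+\chi l_i+\mu_i+\omega_i .
\]
Each of her appliances then minimizes $\langle m_i,x_a\rangle$ under its own constraints only. The sum $\mu_i^t+\omega_i^t$ vanishes unless $l_i$ is maximal at $t$. Two properties follow.
\begin{itemize}
\item[\textbf{P4)}] If $a\in A_i$ runs at $s$ and is unsaturated at $t\in I_a$, then $m_i^t\geqslant m_i^s$.
\item[\textbf{P5)}] If $u^t<u^s$ and $m_i^t\geqslant m_i^s$, then $l_i^t\geqslant l_i^s$.
\end{itemize}
For \textbf{P5}, note that $l_i^t<l_i^s$ would give $m_i^t=u^t+\chi l_i^t<m_i^s$.

\subsection{Individually Flat Schedules}
Let $K\subseteq\mathcal T$ be an interval. Call an appliance \emph{inner} if $I_a\subseteq K$. Let $w_i$ be the profile on $K$ formed by $d_i$ and the inner appliances of $i$, scheduled so as to minimize $\sum_{t\in K}(w_i^t)^2$, without any connection limit.

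\begin{lemma}\label{l:flat}
For every $\lambda\geqslant0$, we have $\sum_{t\in K}\big(\sum_iw_i^t-\lambda\big)^+\leqslant840\,|K|\,e^{-\lambda/420}$.
\end{lemma}
\begin{proof}
We use the stopping argument of John and Nirenberg \cite{JN}, with local quantiles in the spirit of Lerner \cite{Le}. Let $Q_0\supseteq K$ be an interval whose length is a power of two smaller than $2|K|$. Dyadic intervals are obtained by repeatedly halving $Q_0$. We write $\hat Q$ for the parent of $Q$, and $kQ$ for the concentric interval of length $k|Q|$, for odd $k$.

Fix a member and drop her index. Set $w=0$ outside $K$, and regard her base load at $t\in K$ as a saturated appliance with window $\{t\}$. In this proof, running and saturation refer to the schedule that defines $w$. By optimality, if $a$ runs at $t$ and is unsaturated at $t'\in I_a$, then $w^{t'}\geqslant w^t$.

Let $k_a$ be the least power of two with $k_a\geqslant|I_a|$. Call $a$ \emph{stiff} if it is saturated on at least half of its window. In that case $M_ak_a\leqslant4E_a$. For dyadic $Q$, let $c_Q$ be the sum of $M_a$ over the stiff appliances with $k_a=|Q|$ and $I_a\subseteq5Q$. Each appliance is counted for at most five intervals $Q$. Let $\theta_Q$ be the $\lceil|Q|/4\rceil$-th largest entry of $w$ on $5Q$. Define recursively
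\[
y_Q=c_Q+\max\{\theta_Q,y_{\hat Q}\},\qquad y_{\hat Q_0}=0 .
\]
Then $y_{\{t\}}\geqslant w^t$. Let $E(Q)$ be the total energy of the member's appliances with windows in $7Q$. We claim that
\begin{equation}\label{carl}
\sum_{t\in Q}(y_{\{t\}}-y_{\hat Q})\leqslant60\,E(Q).
\end{equation}

Take $t\in5Q$ with $w^t>y_{\hat Q}$, and an appliance $a$ that runs at $t$ and has $k_a>|Q|$. Let $Q'$ be the ancestor of $Q$ of length $k_a$. Then $t\in3Q'$ and $I_a\subseteq5Q'$. If $a$ were not stiff, $w$ would be at least $w^t$ on more than $|I_a|/2>|Q'|/4$ slots of $5Q'$. This would give $y_{\hat Q}\geqslant\theta_{Q'}\geqslant w^t$, a contradiction. So $a$ is counted in $c_{Q'}$. Such appliances therefore contribute at most $\sum_{Q'\supsetneq Q}c_{Q'}\leqslant y_{\hat Q}$ to $w^t$. The other appliances running at $t$ have windows in $7Q$. Hence
\begin{equation}\label{loc}
\sum_{t\in5Q}(w^t-y_{\hat Q})^+\leqslant E(Q).
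\end{equation}

For $t\in Q$, the recursion gives, with $R$ dyadic,
\[
y_{\{t\}}-y_{\hat Q}\leqslant\sum_{t\in R\subseteq Q}c_R+\max_{t\in R\subseteq Q}(\theta_R-y_{\hat Q})^+ .
\]
Summed over $t\in Q$, the first term is at most $20E(Q)$. For the second term, observe that $\theta_R>\lambda$ implies $w>\lambda$ on at least $1/20$ of $5R$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Consequently, the intervals $R\subseteq Q$ with $\theta_R>\lambda$ cover at most $40\,|\{t\in5Q:w^t>\lambda\}|$ slots. Integrating over $\lambda\geqslant y_{\hat Q}$ and using \eqref{loc}, we bound the sum of the second term by $40E(Q)$. This proves \eqref{carl}.

Let $\bar y_Q$ be the sum of $y_Q$ over the members. The reference schedule shows that their energies $E(Q)$ sum to at most $7|Q|$. Thus
\[
\sum_{t\in Q}(\bar y_{\{t\}}-\bar y_{\hat Q})\leqslant420|Q|.
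\]
For $\lambda\geqslant0$, the maximal dyadic intervals with $\bar y_Q>\lambda$ partition $\{t\in Q_0:\bar y_{\{t\}}>\lambda\}$, and they satisfy $\bar y_{\hat Q}\leqslant\lambda$. The piecewise linear function $\Gamma(\lambda)=\sum_{t\in Q_0}(\bar y_{\{t\}}-\lambda)^+$ therefore obeys $\Gamma\leqslant-420\,\Gamma'$ almost everywhere. Since $\Gamma(0)\leqslant420|Q_0|\leqslant840|K|$, the lemma follows.
\end{proof}

\subsection{Comparison of Two Levels}
Fix $h\geqslant49$ and $\delta>0$, and let
\[
U=\{t\in\mathcal T:u^t\geqslant h\},\qquad U'=\{t\in\mathcal T:u^t\geqslant h-\chi-\delta\}.
\]
Call $a\in A_i$ \emph{high} if, in the outcome, it runs at some slot $s$ with $m_i^s\geqslant h$. Put
\[
Y_i=d_i+\sum_{a\in A_i\text{ high}}x_a,\qquad\bar Y_i=d_i+\sum_{a\in A_i\text{ high}}\bar x_a,\qquad Y=\sum_iY_i .
\]
We have $Y_i^t=l_i^t$ whenever $m_i^t\geqslant h$. In particular, $Y\geqslant h$ on $U$. A \emph{component} is a maximal interval on which $Y>12$. The components cover $U$.

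\begin{lemma}\label{l:local}
Every component $K$ satisfies $|U\cap K|\leqslant840\,|K|\,e^{-(h-49)/420}$.
\end{lemma}
\begin{proof}
Let $t_-$ and $t_+$ be the two integers adjacent to $K$. They are not in $U$. The numbers $\rho_i=Y_i^{t_-}+Y_i^{t_+}$ sum to at most $24$. Fix a member and drop her index. Let $v$ be the profile on $K$ formed by her base load and her inner appliances in the outcome. We first show that
\begin{equation}\label{cross}
s\in U\cap K,\quad l^s>\rho,\quad t\in K,\quad m^t\geqslant m^s\quad\Longrightarrow\quad l^t\leqslant v^t+\rho .
\end{equation}
Let $a$ be an appliance that runs at $t$ and is not inner. It is high, and its window contains some $\tau\in\{t_-,t_+\}$. If $a$ were unsaturated at $\tau$, \textbf{P4} would give $m^\tau\geqslant m^s\geqslant h$. By \textbf{P5} we would then have $Y_i^\tau=l^\tau\geqslant l^s>\rho$, which is impossible. Thus $x_a^t\leqslant M_a=x_a^\tau$. Summing over these appliances proves \eqref{cross}. In particular, $l^s\leqslant v^s+\rho$ for every $s\in U\cap K$.

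Next, decompose $w-v$ by Lemma \ref{l:exch}, applied to the base load and the inner appliances alone. For each pair $(s,t)=(s_j,t_j)$, the optimality of the appliances in the outcome gives $m^t\geqslant m^s$, and the optimality of $w$ gives $w^s\geqslant w^t$. Suppose that $s\in U$ and $t\notin U$. If $l^s>\rho$, then \textbf{P5} and \eqref{cross} yield
\[
v^s\leqslant l^s\leqslant l^t\leqslant v^t+\rho<w^t+\rho\leqslant w^s+\rho .
\]
So $v^s-w^s\leqslant\rho$, and this also holds if $l^s\leqslant\rho$. The coefficients $c_j$ with $s_j=s$ sum to $v^s-w^s$. Each slot of $U\cap K$ therefore sends at most $\rho$ out of $U$, and $v(U\cap K)\leqslant w(U\cap K)+\rho|U\cap K|$.

Summing over the members, we obtain
\[
h\,|U\cap K|\leqslant\sum_il_i(U\cap K)\leqslant\sum_iw_i(U\cap K)+48\,|U\cap K| .
\]
Lemma \ref{l:flat} with $\lambda=h-49$ concludes the proof.
\end{proof}

\begin{lemma}\label{l:global}
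The components that meet $U$ have total length at most $22(1+b/\delta)|U'|$.
\end{lemma}
\begin{proof}
If a high appliance of member $i$ is unsaturated at a slot $t\notin U'$ of its window, then $m_i^t\geqslant h$ by \textbf{P4}. In that case
\begin{equation}\label{unsat}
Y_i^t=l_i^t\qquad\text{and}\qquad\chi l_i^t+\mu_i^t+\omega_i^t>\chi+\delta .
\end{equation}
Call member $i$ \emph{large} if $\max_tl_i^t\geqslant\min\{1,l_i^{\max}\}$, and \emph{small} otherwise.

A large member has $Y_i^t\geqslant\bar Y_i^t$ for all $t\notin U'$. This is clear if all her high appliances available at $t$ are saturated. Otherwise, \eqref{unsat} shows that $l_i$ is maximal at $t$ or that $l_i^t>1$. Then $Y_i^t\geqslant\min\{1,l_i^{\max}\}\geqslant z_i^t\geqslant\bar Y_i^t$. Since $Y_i$ and $\bar Y_i$ have the same total, the excess $f^t=\sum_{i\text{ large}}(Y_i^t-\bar Y_i^t)^+$ satisfies
\begin{equation}\label{large}
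\sum_tf^t\leqslant\sum_iz_i(U')\leqslant|U'| .
\end{equation}

Let $p=\lfloor2b/\delta\rfloor+1$, and cut $\mathbb Z$ into blocks of length $p$. For a small member, \eqref{unsat} forces $\mu_i^t>\delta$, which by \textbf{P2} happens on at most $p/2$ slots. Each of her high appliances thus satisfies
\[
\sum_{t\in I_a}(M_a-\bar x_a^t)=\sum_{t\in I_a}(M_a-x_a^t)\leqslant M_a\,p/2+M_a|I_a\cap U'| .
\]
It follows that $\sum_{t\in I_a\setminus U'}(M_a-\bar x_a^t)\leqslant M_a\,p/2+\bar x_a(U')$. Hence, for every union $Z$ of blocks contained in $I_a\setminus U'$,
\begin{equation}\label{small}
M_a|Z|/2\leqslant\bar x_a(Z)+\bar x_a(U').
\end{equation}
For a block $V$, let $\pi(V)$ be the sum of $M_a$ over the high appliances of small members with $I_a\supseteq V$. Let $n_0$ be the number of blocks that avoid $U'$ and have $\pi(V)>4$. Apply \eqref{small} to the union of those of them that lie in $I_a$, and sum over $a$. This gives $2pn_0\leqslant pn_0+|U'|$, so $n_0\leqslant|U'|$.

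Call a block $V$ \emph{bad} if it meets $U'$, or $\pi(V)>4$, or $f(V)>p$. By the above and \eqref{large}, there are at most $3|U'|$ bad blocks. Call a block \emph{good} if neither it nor its two neighbours is bad. At most $9|U'|$ blocks are not good.

Let $V$ be good. Consider the loads $\bar Y_i(V)$ of the large members, the base loads of the small members on $V$, and the energies of the appliances of small members with windows in $3V$. Their sum is at most the reference load on $3V$, hence at most $3p$. The excess $f(V)$ is at most $p$. Any other high appliance of a small member that runs in $V$ has a window containing a neighbour of $V$. These appliances contribute at most $8p$. Thus $Y(V)\leqslant12p$, and no component contains a good block.

A component therefore consists of blocks that are not good and of at most two partial blocks. At most $|U|\leqslant|U'|$ components meet $U$. Their total length is at most $11p|U'|$, and $p\leqslant2(1+b/\delta)$.
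\end{proof}

\subsection{Proof of Theorem \ref{t:cont}, Item 1}
Let $n(h)=|\{t\in\mathcal T:u^t\geqslant h\}|$. Lemmas \ref{l:local} and \ref{l:global} give an absolute constant $C_0$ such that, for $h\geqslant49$ and $\delta>0$,
\begin{equation}\label{rec}
n(h)\leqslant C_0\,e^{-h/420}\min\big\{T,\ (1+b/\delta)\,n(h-\chi-\delta)\big\}.
\end{equation}
By \textbf{P1}, it suffices to prove that $h_*=\max_tu^t$ is $O(G)$. As $G\geqslant\ln2$, we may assume $h_*\geqslant98$ and $2C_0\leqslant e^{h_*/3360}$. Since $n(h_*)\geqslant1$, the first bound in \eqref{rec} gives $h_*=O(\ln T)$.

Take any $\delta>be^{-h_*/1680}$. For $h_*/2\leqslant h\leqslant h_*$, the second bound in \eqref{rec} gives
\[
n(h)\leqslant2C_0\,e^{-h_*/1680}\,n(h-\chi-\delta)\leqslant e^{-h_*/3360}\,n(h-\chi-\delta).
\]
Starting from $h_*$, this inequality can be applied at least $h_*/(2(\chi+\delta))$ times. As $n\leqslant T$, we get $h_*^2\leqslant6720(\chi+\delta)\ln T$. Letting $\delta$ decrease to its lower bound yields
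\[
h_*^2\leqslant6720\,\big(\chi+be^{-h_*/1680}\big)\ln T .
\]
Either $h_*\leqslant1680\ln(2+b\ln T)$, or $be^{-h_*/1680}\ln T\leqslant1$ and then $h_*^2\leqslant6720(\chi\ln T+1)$. Together with $h_*=O(\ln T)$, this proves $h_*=O(G)$. \qed

\end{document}
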